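# MINIMAX REGRET FOR CONTEXTUAL STOCHASTIC OPTIMIZATION WITH SPARSE, NONLINEAR PROXIES OF CONFOUNDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decisions learned from historical data are often confounded by variables that are seen only through many noisy and incomplete proxies. We determine the minimax regret of this problem up to constant factors. Consider $n$ records, $m$ latent confounders, a $p$-dimensional decision, a $\beta$-smooth expected utility, and $b$ proxies of strength $s$, each recorded with probability $\rho$. The minimax expected regret against the full-information decision is of order

$$\min\Big\{1,\ \Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+m+p}}+\delta^{\min(\beta,2)}\Big\},\qquad \delta^2=\frac1{\rho s^2b}+\frac1{\rho^2s^4nb}.$$

At the least favorable confounder value, $\min(\beta,2)$ becomes $\min(\beta,1)$. One rule attains both rates for all $n,b,\rho,s$, with unknown nonlinear links and no smoothness condition on the historical policy. The lower bounds already hold for exponential family proxies. Since $\delta$ is the accuracy with which a confounder can be located, smooth problems have a proxy cost that is quadratic in this error. Treating an estimated confounder as the true one can incur a linear cost even with unlimited data.

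## 1 INTRODUCTION

Prices, inventories and treatments are increasingly chosen from records of earlier decisions and their outcomes. Weighted sample average approximation (wSAA) is a standard tool for this task when every variable that drives both the decision and the outcome is recorded (Bertsimas & Kallus, 2020). Often the decision-maker (DM) has only *proxies* of these *confounders*. The proxies are numerous, of mixed types, and frequently missing.

The closest earlier work is Anonymous (n.d.), which we call [PM]. Following Kallus et al. (2018), it estimates the confounders by exponential family matrix completion and then applies wSAA to the estimates. Its main result (Theorem 4) gives the regret rate

$$\tilde{\mathcal O}\Big(n^{-\frac1{2p+2m}}\ \vee\ \sqrt{r^5b^2\log b/|\Omega|}\Big),\tag{1}$$

where $r$ is the rank and $|\Omega|$ is the number of recorded proxy entries. The result requires a known likelihood. It also assumes that the estimation error of the current confounder is comparable to the average error over all rows (Assumption 4(iv) there). The bound is uninformative when $b\ge n$, and no lower bound accompanies it.

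Sharper results exist for parts of the problem. Fan & Gu (2024) obtain minimax rates for regression on linear factors. Feng (2026) and Deaner et al. (2026) estimate conditional means and treatment effects under unknown nonlinear factor structures. These results are formulated for complete proxy matrices. With missing entries and known links, Chen & Li (2024) and Huang & Gu (2026) prove row-wise guarantees when $\rho\min(n,b)$ exceeds a logarithmic threshold. In linear models, one side of a matrix can be recovered from still fewer entries (Cai et al., 2021; Cao et al., 2023), and our $\delta$ has the form of the one-sided subspace rate of Cai & Zhang (2018). On the decision side, Opocher (2026) studies randomized binary treatments without outcome smoothness and obtains sharp regret bounds that are linear in the error of a given proxy.

Our contributions are as follows:

- We replace (1) by matching upper and lower bounds, both at a fixed confounder value and on average (Theorems 2 and 3). There is no logarithmic gap and no restriction on the shape or sparsity of the proxy matrix. The links are unknown, and nothing is assumed about the error of an estimator.
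- We show that the average cost of imperfect proxies is $\delta^2$ when $\beta\ge2$, without concavity or margin conditions. Plug-in decisions, which [PM] aims to approximate, can pay $\delta$ instead (Theorem 1).
- We give a two-step rule, built from convex programs, that attains these rates. It uses one group of proxies as an instrument for another.

## 2 DECISION MODEL AND RESIDUAL CONFOUNDING

### 2.1 FULL-INFORMATION BENCHMARK

A unit has a confounder $x\in\mathbb X=[0,1]^m$, proxies $z\in\mathbb R^b$, a decision $q\in\mathbb Q=[0,1]^p$ and an outcome $y$, where $m,p\ge1$. Units are i.i.d. The DM observes $(z_i,q_i,y_i)_{i=1}^n$ and the proxies $z_0$ of a current unit. The utility $\pi(q;y)$ is known. Writing $y(q')$ for the outcome under decision $q'$, put

$$\nu_q(x,q')=\mathbb E[\pi(q;y(q'))\mid x],\qquad \mu(x,q)=\nu_q(x,q).$$

As in [PM], a decision $\hat q$ is compared with the full-information optimum:

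$$\mathcal R=\max_{q\in\mathbb Q}\mu(x_0,q)-\mu(x_0,\hat q).$$

Fix $\beta>0$ and $L\ge1$, and set $d=m+p$, $k=\lceil\beta\rceil-1$ and $\ell=m+2k+3$. We write $\|g\|_\beta\le L$ if the derivatives of $g$ of order at most $k$ are bounded by $L$ and those of order $k$ are $(\beta-k)$-Hölder with constant $L$. Other exponents are treated in the same way.

**Assumption 1 (Latent Unconfoundedness and Overlap)** *Given $x$ and a historical decision $q'$, the outcome has the law of $y(q')$ given $x$. Given $x$, the proxies are independent of the decision and the outcome. The pair $(x,q')$ has a density with values in $[1/L,L]$.*

**Assumption 2 (Utility)** *For all $q,\tilde q\in\mathbb Q$: (i) $\|\nu_q\|_\beta\le L$; (ii) $|\nu_q-\nu_{\tilde q}|\le L\|q-\tilde q\|$ everywhere; (iii) given $(x,q')$, the variable $\pi(q;y)-\nu_q(x,q')$ is sub-Gaussian with variance proxy $L^2$.*

The Lipschitz setting of [PM] is $\beta=1$. Our two-sided density bound is stronger than the small-ball condition used there. The density may be arbitrarily rough.

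### 2.2 UTILITY GAP OF PLUG-IN DECISIONS

With unlimited data, wSAA applied to an estimated confounder $\hat x$ targets

$$[\text{Plug-in model}]\qquad\max_{q\in\mathbb Q}\ \mathbb E[\pi(q;y)\mid\hat x,\ q'=q].\tag{2}$$

**Theorem 1 (First-Order Regret of Plug-in Decisions)** *Let $m=p=1$. Given $x$, let the proxies be independent $\mathcal N(x,1)$ variables, and let $\hat x$ be their average. For every $\beta$ there is an $L$ such that, for all large $b$, some model satisfying Assumptions 1 and 2 gives every solution of (2) the regret $\mathbb E\mathcal R\ge b^{-1/2}/140$.*

Here $\hat x$ is a sufficient statistic, so conditioning on all of $z$ gives the same decision. The loss arises because the historical decision carries information about the error $x-\hat x$. For $\beta\ge2$ and large $n$, the rule below has regret $\mathcal O(1/b)$ in the same model.

## 3 SPLIT-PROXY DECISION-MAKING FRAMEWORK

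### 3.1 STRUCTURE OF THE PROXIES

We record a missing entry as zero. Let $\rho,s\in(0,1]$, and write $z^{(j)}$ for the $j$th proxy of a unit.

**Assumption 3 (Proxies)** *For every $x\in\mathbb X$, the proxies are independent given $x$, and*

$$\mathbb E[z^{(j)}\mid x]=\rho\,(\gamma_j+sf_j(x)),\qquad \mathbb E[|z^{(j)}|^\theta\mid x]\le L\rho\quad(2\le\theta\le\ell).$$

*The constants $\gamma_j$ and links $f_j$ are unknown, $\|f_j\|_{\beta\vee2}\le L$, and*

$$\frac1b\sum_{j=1}^b(f_j(x)-f_j(x'))^2\ge L^{-2}\|x-x'\|^2\qquad(x,x'\in\mathbb X).$$

This covers the exponential family model of [PM] with natural parameters $s\langle V_j,x\rangle$ and entries recorded with probability $\rho$, provided the loadings are bounded and $b^{-1}\sum_jV_jV_j^\top\succeq cI$. If $G$ is the log-partition function, take

$$f_j(x)=\{G'(s\langle V_j,x\rangle)-G'(0)\}/s.\tag{3}$$

Different columns may follow different families, and the noise may be heteroskedastic. We use the notation

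$$\lambda=\rho s^2b,\quad \delta^2=\frac1\lambda+\frac b{n\lambda^2},\quad r_0=\delta\vee n^{-1/2},\quad h_n=\Big(\frac{\log n}n\Big)^{\frac1{2\beta+d}},\quad\varepsilon_n=h_n^\beta.$$

### 3.2 THE TWO STEPS

The constants $K,C_0,C_1,C_2,C_3$ depend only on $(m,p,\beta,L)$ and are fixed in the proofs. For $n<5$ the rule returns any decision.

***Step 1. Two embeddings of the confounder.*** Assign each column independently and uniformly to a group $a\in\{0,1,2\}$. Let $S_a$ be the diagonal matrix with entry $3$ on group $a$ and $0$ elsewhere. Put

$$N=\lfloor(n-1)/4\rfloor,\qquad U_i=z_i/(\rho s\sqrt b),\qquad D_i=U_{2i}-U_{2i-1}\quad(1\le i\le N).$$

Form the $N\times N$ matrix $\tilde\Gamma_{il}=\langle D_i,S_0D_l\rangle\mathbb 1\{i\ne l\}$. Let $\hat\Gamma$ be its Frobenius projection onto

$$\mathcal E=\{\Gamma\succeq0:\ \Gamma_{ii}\le4L^2\text{ for all }i\}.$$

Keep the $K$ leading eigencomponents of $\hat\Gamma$, and write the result as the Gram matrix of $\psi_1,\dots,\psi_N\in\mathbb R^K$. Set

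$$W_a=\frac1N\sum_{i=1}^N\psi_iD_i^\top S_a,\qquad a=1,2.$$

Let $\mathcal I=\{2N+2,\dots,n\}$. For $i\in\mathcal I\cup\{0\}$, define $u_i$ and $v_i$ as the projections of $W_1(U_i-U_{2N+1})$ and $W_2(U_i-U_{2N+1})$ onto the centered ball of radius $C_0$.

This step estimates neither the links nor $x$. It produces noisy values of two smooth, invertible functions of $x$. It is a nonlinear counterpart of the diversified projections of Fan & Liao (2022) and Fan & Gu (2024). The use of $\mathcal E$ with Grothendieck's inequality follows Srebro & Shraibman (2005) and Guédon & Vershynin (2016).

***Step 2. Balanced wSAA with a common target.*** Let $\phi(\cdot)$ list all monomials of degree at most $k$ in its argument. For $t\in\mathbb R^K$, let $\phi_1(t)$ be $\phi(t,0)$, where $0\in\mathbb R^p$, with the entries of degree at least two set to zero. Let $\mathbb Q_n=\{0,1/n,\dots,1\}^p$.

For a scale $r\in\{r_0,2r_0,4r_0,\dots\}\cap(0,1]$, put $h=h_n\vee C_1r$. For $q\in\mathbb Q_n$ and $i\in\mathcal I$, define

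$$T_i=\frac{(v_i-v_0,\ q_i-q)}h,\qquad \kappa_i=h^{-d}\,\mathbb 1\{\|T_i\|\le1\}\,\phi(T_i),\qquad w_i(q)=\frac{c_q^\top\kappa_i}{|\mathcal I|}.$$

Call $r$ *feasible* if there are vectors $t$ and $(c_q)_{q\in\mathbb Q_n}$ such that, for every $q\in\mathbb Q_n$,

$$\|t\|\le r,\quad\|c_q\|\le C_2,\quad\Big\|\sum_{i\in\mathcal I}w_i(q)\phi(u_i-u_0,q_i-q)-\phi_1(t)\Big\|\le C_3(h^\beta+r^2).\tag{4}$$

These are second-order cone constraints. Take the minimum-norm solution at the smallest feasible scale, and let $\hat q$ solve

$$[\text{SP-model}]\qquad\max_{q\in\mathbb Q_n}\ \hat\mu(q),\qquad\hat\mu(q)=\sum_{i\in\mathcal I}w_i(q)\pi(q;y_i).$$

If no scale is feasible, return any decision. We call this the split-proxy (SP) rule.

The weights are built from $v$ but balance $u$, whose noise is independent of $v$ and of the historical decision given $x$. This removes the bias in Theorem 1. The target $t$ is shared by all candidate decisions, so they are all evaluated at the same slightly displaced confounder. Such a common displacement has only a second-order cost on average.

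Using a second measurement as an instrument is classical; see Evdokimov & Zeleneev (2024) for small measurement errors. Balancing with latent confounders appears in Bennett & Kallus (2019), and local polynomials on unknown manifolds in Bickel & Li (2007).

## 4 THEORETICAL GUARANTEES

Let $\mathcal P$ be the class of problems satisfying Assumptions 1–3. Constants $c,C>0$ may change from line to line and never depend on $(n,b,\rho,s)$.

**Theorem 2 (Regret Bound of the SP-model)** *There is $C=C(m,p,\beta,L)$ such that, for all $n\ge2$, $b\ge1$ and $\rho,s\in(0,1]$, and every problem in $\mathcal P$,*

$$\mathbb E\mathcal R\le C(\varepsilon_n+\delta^{\beta\wedge2}),\qquad\sup_{x\in\mathbb X}\mathbb E[\mathcal R\mid x_0=x]\le C(\varepsilon_n+\delta^{\beta\wedge1}).$$

*Moreover, for every $x$ and $\alpha\in(0,1)$, given $x_0=x$, we have $\mathcal R\le C\alpha^{-1/\ell}(\varepsilon_n+\delta^{\beta\wedge1})$ with probability at least $1-\alpha-C(\delta^2+1/n)$.*

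The term $\varepsilon_n$ is the uniform regression rate of Stone (1982), which is paid even when confounders are observed. Within $\delta^2$, the term $1/\lambda$ comes from noise in the current proxies. The term $b/(n\lambda^2)$ comes from learning how to combine them.

**Theorem 3 (Matching Lower Bound)** *Fix $m,p,\beta$ and a nondegenerate natural exponential family whose log-partition function is finite on $\mathbb R$. There are $L_0,c>0$ such that, for $L\ge L_0$, $n\ge2$, $b\ge m\vee2$ and $\rho,s\in(0,1]$, every decision rule satisfies*

$$\sup_{\mathcal P}\mathbb E\mathcal R\ge c\min\{1,\varepsilon_n+\delta^{\beta\wedge2}\},\qquad\sup_{\mathcal P}\sup_x\mathbb E[\mathcal R\mid x_0=x]\ge c\min\{1,\varepsilon_n+\delta^{\beta\wedge1}\}.$$

*This remains true if the proxies follow the given family and are missing completely at random, historical decisions are uniformly randomized, and $x_1,\dots,x_n$ are revealed. For $m\ge2$ the natural parameters can be taken linear in $x$.*

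The two theorems identify both minimax rates. They also show that confounding in the historical data costs only a constant factor, since randomizing past decisions and revealing past confounders would not improve either rate.

## 5 COMPARISONS AND EXAMPLES

***Comparison with (1).*** Take $s=1$ and identify $|\Omega|$ with $\rho nb$. By Theorems 2 and 3, the minimax regret vanishes as $n\to\infty$ if and only if

$$|\Omega|\gg n+\sqrt{nb}.$$

The bound (1) needs $|\Omega|\gg b^2\log b$. At $\beta=1$, our sampling exponent $1/(m+p+2)$ exceeds $1/(2m+2p)$ whenever $m+p>2$, and it increases with $\beta$.

The bound (1) also tends to zero when $b$ is fixed and $n\to\infty$. Theorem 3 shows that no rule achieves this when the confounders have a fixed distribution, so in this regime our result corrects (1). The discrepancy comes from scaling. [PM] takes the natural parameter matrix to have bounded operator norm and compares confounder matrices through principal angles, a normalization under which rows shrink with $n$. On a fixed confounder scale, bounded operator norm corresponds to $s^2=\mathcal O(1/(nb))$, where the minimax regret is of constant order.

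***Few proxies.*** Let $m=p=1$, $\beta=2$, $\rho=s=1$ and $b\asymp n^{1/3}$. The SP rule attains the observed-confounder rate $(\log n/n)^{1/3}$. By Theorem 1, the plug-in target can have regret of order $n^{-1/6}$.

***Mostly empty columns.*** Let $s=1$, $b=n^3$ and $\rho=n^{-3/2}$. Most columns contain no recorded entry, so the proxy matrix cannot be completed. Nevertheless $\delta^2\asymp1/n$, and the SP rule attains $\varepsilon_n$ for every $\beta$.

## 6 CONCLUSION

We have determined the minimax regret of contextual stochastic optimization with conditionally independent, incomplete proxies and unknown smooth links. For smooth utilities, the average proxy cost is the square of the confounder error, and plug-in decisions can miss this rate. The results are theoretical. Dimensions $m$ and $p$ are fixed, constants are not optimized, and tuning uses $(m,\beta,L,\rho,s)$. Adaptation to these parameters and dependence among proxy errors remain open.

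## REFERENCES

- Anonymous (n.d.). A proxy matrix-based framework for contextual stochastic optimization under confounding effect. Manuscript.
- Bennett, A. & Kallus, N. (2019). Policy evaluation with latent confounders via optimal balance. *NeurIPS*.
- Bertsimas, D. & Kallus, N. (2020). From predictive to prescriptive analytics. *Management Science*.
- Bickel, P. & Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes* 54.
- Cai, C., Li, G., Chi, Y., Poor, H. V. & Chen, Y. (2021). Subspace estimation from unbalanced and incomplete data matrices. *Annals of Statistics*.
- Cai, T. T. & Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Annals of Statistics*.
- Cao, S., Liang, P. & Valiant, G. (2023). One-sided matrix completion from two observations per row. arXiv:2306.04049.
- Chen, Y. & Li, X. (2024). A generalized latent factor model approach to mixed-data matrix completion with entrywise consistency. arXiv:2211.09272.
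- Deaner, B., Hsiang, C.-W. & Zeleneev, A. (2026). Simple specification-free causal inference in large panels. arXiv:2503.20769.
- Evdokimov, K. & Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.
- Fan, J. & Gu, Y. (2024). Factor augmented sparse throughput deep ReLU neural networks for high dimensional regression. arXiv:2210.02002.
- Fan, J. & Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *JASA*.
- Feng, Y. (2026). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.
- Guédon, O. & Vershynin, R. (2016). Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields*.
- Huang, C. & Gu, Y. (2026). From good starts to optimal inference: Generalized latent factor models with missing data. arXiv:2609.11740.
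- Kallus, N., Mao, X. & Udell, M. (2018). Causal inference with noisy and missing covariates via matrix factorization. *NeurIPS*.
- Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Opocher, G. (2026). Better measurement or larger samples? Data collection for policy learning with unobserved heterogeneity. arXiv:2604.07181.
- Srebro, N. & Shraibman, A. (2005). Rank, trace-norm and max-norm. *COLT*.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*.

APPENDIX

# A Proofs

## A.1 Proof of Section 2

*Proof of Theorem 1.* Put $\sigma=b^{-1/2}$. Let $x$ be uniform, and let the historical decision have conditional density $1+(q-\frac12)\sin(x/\sigma)$. Take $\pi(q;y)=y$ and $y(q)\sim\mathcal N(x+\sigma q/10,1)$. Assumptions 1 and 2 hold uniformly in $b$, and the optimal decision is always $q=1$.

Given $\hat x\in[\frac14,\frac34]$, the variable $(x-\hat x)/\sigma$ is standard normal truncated to an interval containing $[-\frac1{4\sigma},\frac1{4\sigma}]$. For a standard normal $g$,

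$$\mathbb E\sin(\tau+g)=e^{-1/2}\sin\tau,\qquad\mathbb E[g\sin(\tau+g)]=e^{-1/2}\cos\tau.$$

With $\tau=\hat x/\sigma$ and $a(q)=e^{-1/2}(q-\frac12)$, Bayes' formula gives

$$\mathbb E[y\mid\hat x,q]=\hat x+\sigma\Big\{\frac{a(q)\cos\tau}{1+a(q)\sin\tau}+\frac q{10}+o(1)\Big\},$$

uniformly in $q$ and in such $\hat x$ as $b\to\infty$. If $\cos\tau\le-\frac12$, the derivative of the fraction in $q$ is

$$\frac{e^{-1/2}\cos\tau}{(1+a(q)\sin\tau)^2}<-0.17.$$

For large $b$, every maximizer then lies below $\frac12$ and has regret at least $\sigma/20$. The event $\{\hat x\in[\frac14,\frac34],\ \cos\tau\le-\frac12\}$ has probability tending to $1/6$, which exceeds $1/7$. $\square$

## A.2 Proof of Section 4: upper bound

Since $d\ge2$, we have $n^{-(\beta\wedge1)/2}\le C\varepsilon_n$. It therefore suffices to prove Theorem 2 with $r_0$ in place of $\delta$. Since $\mathcal R\le2L$, we may also assume that $r_0$ is below any fixed constant. In particular, $n$ and $\lambda$ are large.

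We use four standard inequalities. Write $\|A\|_{\infty\to1}=\max_{\sigma,\sigma'\in\{\pm1\}^N}\sigma^\top A\sigma'$.

* **Grothendieck.** If $\Gamma\succeq0$ has diagonal entries at most one, then $|\langle A,\Gamma\rangle|\le2\|A\|_{\infty\to1}$.
* **Symmetrization and contraction** (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent random vectors $E_i$, independent random signs $\sigma_i$ and a bounded set $\mathcal T$,
$$\Big\|\sup_{w\in\mathcal T}\sum_i|\langle E_i,w\rangle|\Big\|_{L^2}\le\sup_{w\in\mathcal T}\sum_i\mathbb E|\langle E_i,w\rangle|+4\Big\|\sup_{w\in\mathcal T}\Big|\Big\langle\sum_i\sigma_iE_i,w\Big\rangle\Big|\Big\|_{L^2}.\tag{5}$$
* **Rosenthal.** For independent centered vectors $Y_i$ of fixed dimension and $\theta\ge2$,
$$\mathbb E\Big\|\sum_iY_i\Big\|^\theta\le C\Big\{\Big(\sum_i\mathbb E\|Y_i\|^2\Big)^{\theta/2}+\sum_i\mathbb E\|Y_i\|^\theta\Big\}.$$
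* **Morrey.** For $\ell>m$ and $g\in C^1(\mathbb X)$, we have $\sup|g|^\ell\le C\int_{\mathbb X}(|g|^\ell+\|\nabla g\|^\ell)$.

Let $\mathcal F$ be generated by the column groups and all variables of units $1,\dots,2N+1$.

**Lemma 1** *For suitable $K$ and $C_0$, there is an event in $\mathcal F$ of probability at least $1-Cr_0^2$ on which the following holds. There are $\mathcal F$-measurable maps $\Phi_1,\Phi_2:\mathbb X\to\mathbb R^K$ with*

$$\|\Phi_a\|_{\beta\vee2}\le C,\qquad\|\Phi_a(x)-\Phi_a(x')\|\ge c\|x-x'\|.\tag{6}$$

*For a unit in $\mathcal I\cup\{0\}$ and every $x$, the errors $\eta=u-\Phi_1(x)$ and $\xi=v-\Phi_2(x)$ satisfy*

$$\mathbb E[\|\eta\|^\ell+\|\xi\|^\ell\mid\mathcal F,x]\le Cr_0^\ell,\qquad\|\mathbb E[\eta\mid\mathcal F,x]\|\le C(r_0^2+n^{-1/2}).\tag{7}$$

*Given $(\mathcal F,x)$, the variables $u$, $v$ and the decision–outcome pair are mutually independent.*

*Proof of Lemma 1.* Put $F=b^{-1/2}(f_1,\dots,f_b)^\top$. Then $U$ is a constant vector plus $F(x)+e$. Given $x$, the coordinates of $e$ are independent and centered, with

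$$\mathbb E[|e_j|^\theta\mid x]\le C\lambda^{-\theta/2}\rho^{1-\theta/2},\qquad2\le\theta\le\ell.\tag{8}$$

Thus $D_i=H_i+E_i$, where $H_i=F(x_{2i})-F(x_{2i-1})$ has coordinates bounded by $2L/\sqrt b$, and $E_i$ satisfies (8) given the confounders. Call $w=(F(x)-F(x'))/\|x-x'\|$, for $x\ne x'$, a *secant*. Every secant has $1/L\le\|w\|\le C$.

*(a) The covariance detects every secant.* The function $g=\langle w,F(\cdot)\rangle$ has a $C$-Lipschitz gradient. It also has a difference quotient equal to $\|w\|^2\ge L^{-2}$. Hence one of its partial derivatives has constant sign and absolute value at least $c$ on a subcube of side $c$. The lower density bound gives $\operatorname{Var}g(x)\ge c$.

Let $\Sigma=\mathbb EH_1H_1^\top$ and $\hat\Sigma=N^{-1}\sum_iH_iH_i^\top$. Then $w^\top\Sigma w=2\operatorname{Var}g(x)$ and $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le C/N$. So there is $c_0>0$ such that, outside probability $C/n$,

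$$\|\hat\Sigma w\|\ge c_0\quad\text{for every secant }w.\tag{9}$$

*(b) Each column group is representative.* Fix a small $\epsilon\in(0,1)$. The vector $DF(x)^\top(S_a-I)F(x')$ is centered and has second moment at most $C/b$. It is $C$-Lipschitz in $(x,x')$ for every grouping. Chebyshev's inequality on a finite net bounds its norm by $\epsilon$ for all $x,x',a$, outside probability $C_\epsilon/b\le C_\epsilon\delta^2$. Integrating along segments gives, for all $i,l,a$ and all secants $w$,

$$|\langle H_i,(S_a-I)w\rangle|\le2\epsilon,\qquad|\langle H_i,(S_a-I)H_l\rangle|\le2\sqrt m\,\epsilon.\tag{10}$$

*(c) The Gram matrix.* Condition on the groups and confounders. Then $\operatorname{Cov}(E_i)\preceq(C/\lambda)I$, so $\sum_{i,l}|\langle H_i,S_0E_l\rangle|$ has $L^2$ norm at most $CN^2\lambda^{-1/2}$.

Let $Z_{il}=\langle E_i,S_0E_l\rangle\mathbb 1\{i\ne l\}$. For a uniformly random subset $A\subset\{1,\dots,N\}$, each ordered pair $i\ne l$ lies in $A\times A^c$ with probability $1/4$. Therefore

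$$\|Z\|_{\infty\to1}\le4\,\mathbb E_A\sup_{w\in\mathcal T_A}\sum_{i\in A}|\langle E_i,w\rangle|,\qquad\mathcal T_A=\Big\{\sum_{l\notin A}\pm S_0E_l\Big\}.$$

Fix $A$. By (5) for the unit ball, the radius of $\mathcal T_A$ has $L^2$ norm at most $C(N+\sqrt{Nb})/\sqrt\lambda$. Also,

$$\sup_{w\in\mathcal T_A}\Big|\Big\langle\sum_{i\in A}\sigma_iE_i,w\Big\rangle\Big|=\sum_{l\notin A}\Big|\Big\langle\sum_{i\in A}\sigma_iE_i,S_0E_l\Big\rangle\Big|,$$

and each summand has $L^2$ norm at most $C\sqrt{Nb}/\lambda$. Apply (5) conditionally on $(E_l)_{l\notin A}$. It follows that $\|Z\|_{\infty\to1}$ has $L^2$ norm at most $CN(N+\sqrt{Nb})/\lambda\le CN^2\delta$.

Let $\Gamma=(\langle H_i,H_l\rangle)_{i,l}\in\mathcal E$. Its diagonal has sum at most $4L^2N$. Together with (10), the preceding bounds show that $\|\tilde\Gamma-\Gamma\|_{\infty\to1}\le C\epsilon N^2$ outside probability $C_\epsilon\delta^2$, once $N\ge1/\epsilon$. The projection property and Grothendieck's inequality give

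$$\|\hat\Gamma-\Gamma\|_F^2\le\langle\tilde\Gamma-\Gamma,\hat\Gamma-\Gamma\rangle\le C\epsilon N^2.$$

Truncating $\hat\Gamma$ to rank $K$ changes it by at most $\operatorname{tr}\hat\Gamma/K\le4L^2N/K$ in operator norm. It cannot increase the diagonal, so $\|\psi_i\|\le2L$.

*(d) Invertibility.* Put $B=N^{-1}\sum_i\psi_iH_i^\top$, so that $\|B\|\le4L^2$. For a secant $w$, let $g=(\langle H_i,w\rangle)_{i\le N}$. Then $\|g\|^2\le CN$, and (c) gives

$$\|Bw\|^2\ge N^{-2}g^\top\Gamma g-C(\sqrt\epsilon+1/K)=\|\hat\Sigma w\|^2-C(\sqrt\epsilon+1/K).$$

Here $C$ is independent of $\epsilon$ and $K$. By (10), $\|B(S_a-I)w\|\le4L\epsilon$. In view of (9), we can fix $\epsilon$ and $K$ so that $\|BS_aw\|\ge c_0/2$ for all secants. Thus $BS_aF$ satisfies (6).

*(e) Noise of a new unit.* Condition on the groups and on the confounders and group-0 proxies of units $1,\dots,2N$. This fixes the $\psi_i$. The entries $E_{ij}$ in groups 1 and 2 remain independent and centered.

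For $a\in\{1,2\}$, let $\omega_j$ be the norm of column $j$ of $W_a$, divided by $\sqrt\lambda$. Both $1/(b\lambda)$ and $1/(N\lambda^2)$ are at most $C\delta^2/b$. Rosenthal's inequality and (8) yield

$$\mathbb E\omega_j^\theta\le C(\delta^2/b)^{\theta/2}\{1+(N\rho)^{1-\theta/2}\}.$$

Since $\rho b\ge\lambda\ge\delta^{-2}$ and $N\rho^2b\ge N\lambda^2/b\ge c\delta^{-2}$,

$$\rho^{1-\theta/2}\sum_j\mathbb E\omega_j^\theta\le C\delta^\theta\{(\rho b)^{1-\theta/2}+(N\rho^2b)^{1-\theta/2}\}\le C\delta^{2\theta-2}.$$

The $\omega_j$ are independent. Taking $\theta=2,4$ shows that $\sum_j\omega_j^2$ has mean at most $C\delta^2$ and variance at most $C\delta^6$. Now apply Chebyshev's inequality, and Markov's inequality with $\theta=\ell\ge4$. Outside probability $C\delta^2$,

$$\sum_j\omega_j^2\le C\delta^2,\qquad\rho^{1-\ell/2}\sum_j\omega_j^\ell\le\delta^\ell.$$

For any such $W_a$ and an independent unit, Rosenthal's inequality gives

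$$\mathbb E[\|W_ae\|^\ell\mid W_a,x]\le C\delta^\ell.\tag{11}$$

*(f) The remaining terms.* Let $\zeta_a=(W_a-BS_a)F=N^{-1}\sum_i\psi_i\langle E_i,S_aF\rangle$. Under the conditioning in (e), Rosenthal's inequality over the pairs $(i,j)$ gives

$$\mathbb E[\|\zeta_a(x)\|^\ell+\|D\zeta_a(x)\|^\ell]\le C(N\lambda)^{-\ell/2}\{1+(N\rho b)^{1-\ell/2}\}\le C(N\lambda)^{-\ell/2}.$$

By Morrey's and Markov's inequalities, $\sup_x\|\zeta_a(x)\|\le n^{-1/2}$ outside probability $C\lambda^{-\ell/2}\le C\delta^2$.

Let $e'$ be the noise of unit $2N+1$, and define

$$\Phi_a(x)=BS_aF(x)-W_a\{F(x_{2N+1})+e'\}.$$

By (11) and the bound on $\zeta_a$, the constant term has norm at most $C$ outside probability $C\delta^2$. This proves (6).

Before projection onto the ball, the embedding of a new unit is $\Phi_a(x)+\tilde\eta$, where $\tilde\eta=\zeta_a(x)+W_ae$. Choose $C_0$ to exceed the bound on $\sup_x\|\Phi_a(x)\|$ by one. Projection does not increase the distance to $\Phi_a(x)$. It moves the point by at most $\|\tilde\eta\|\mathbb 1\{\|\tilde\eta\|>1\}\le\|\tilde\eta\|^2$. This proves (7). Independence follows from Assumptions 1 and 3, because $u$ and $v$ use disjoint columns. $\square$

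On the event of Lemma 1, let $J_a$ be the pseudoinverse of $D\Phi_a(x_0)$. By (6), it is a left inverse and $\|J_a\|\le C$.

**Lemma 2** *On the event of Lemma 1, for every $(x_0,q)$ there is a polynomial $P_q$ of degree at most $k$, with coefficients bounded by $C$, such that*

$$|\nu_q(x,q')-P_q(\Phi_1(x)-\Phi_1(x_0),q'-q)|\le C(\|x-x_0\|+\|q'-q\|)^\beta.$$

*Its constant term is $\mu(x_0,q)$. If $k\ge1$, the linear part of $t\mapsto P_q(t,0)$ is $\nabla_x\mu(x_0,q)^\top J_1t$.*

*Proof of Lemma 2.* For $k=0$, take the constant polynomial. Otherwise put $\Delta=x-x_0$ and $w=J_1(\Phi_1(x)-\Phi_1(x_0))$. Taylor's theorem gives

$$w=\Delta+Q(\Delta)+\mathcal O(\|\Delta\|^\beta),$$

where $Q$ has bounded coefficients and only terms of degrees $2,\dots,k$.

Define polynomials by $A_1(w)=w$ and $A_{j+1}(w)=w-Q(A_j(w))$. Each has linear part $w$ and no constant term. We have

$$A_{j+1}(w)-\Delta=Q(\Delta)-Q(A_j(w))+\mathcal O(\|\Delta\|^\beta)$$

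and $\|Q(\Delta)-Q(A_j(w))\|\le C\|\Delta\|\,\|A_j(w)-\Delta\|$. Induction gives $\|A_j(w)-\Delta\|\le C\|\Delta\|^{(j+1)\wedge\beta}$ for $j\le k$.

Substitute $A_k(w)$ for $\Delta$ in the Taylor polynomial of $\nu_q$ at $(x_0,q)$. Then discard the monomials of degree above $k$. They are of the required order because $k+1\ge\beta$ and $\Phi_1$ is Lipschitz. $\square$

Write $\mathbb E_0$ for expectation over a generic unit $(x,q',y,u,v)$ of $\mathcal I$, conditional on $\mathcal F$ and the current unit. Let $T$ and $\kappa$ be its quantities from Step 2, and put

$$I=\mathbb 1\{\|T\|\le1\},\qquad R=\max\{r_0,\|\eta_0\|,\|\xi_0\|\}.$$

**Lemma 3** *On the event of Lemma 1, let $h\ge r_0$, $a\ge0$, $j\in\{0,1\}$ and $a+j\le2k+2$. Then*

$$h^{-d}\,\mathbb E_0[I\,\|x-x_0\|^a\|\xi\|^j]\le C(h+R)^ar_0^j.$$

*Proof of Lemma 3.* Let $x_*$ minimize $\|\Phi_2(x_*)-v_0\|$ over $\mathbb X$. For every $x$,

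$$c\|x-x_*\|\le\|\Phi_2(x)-\Phi_2(x_*)\|\le2\|\Phi_2(x)-v_0\|.$$

Hence $\|x_0-x_*\|\le CR$, and $I=1$ implies $\|x-x_*\|\le C'(h+\|\xi\|)$ for a constant $C'$.

Integration over $q'$ contributes a factor $Ch^p$. In the integral over $x$ of $\|x-x_*\|^a\|\xi\|^j$, the region $\|x-x_*\|\le2C'h$ contributes at most $Ch^{m+a}r_0^j$. At distance $\tau>2C'h$ we need $\|\xi\|\ge\tau/(2C')$. By (7), that region contributes at most

$$Cr_0^\ell\int_{2C'h}^\infty\tau^{a+j+m-1-\ell}\,d\tau\le Ch^{m+a}r_0^j,$$

because $a+j+m<\ell$ and $h\ge r_0$. Combine this bound, its case $a=0$, and $\|x-x_0\|\le\|x-x_*\|+CR$. $\square$

The next lemma is a quantitative version of the classical fact that a maximum of uniformly smooth functions is twice differentiable almost everywhere.

**Lemma 4** *Let $\beta>1$ and $V(x)=\max_{q\in\mathbb Q_n}\mu(x,q)$. For each $\tau>0$ there is a function $\Lambda_\tau\ge0$ with $\int_{\mathbb X}\Lambda_\tau\le C\tau^{\beta\wedge2}$ and the following property. If $\|\Delta\|_1\le\tau/2$, and $\hat q$ maximizes $\mu(x,q)+\nabla_x\mu(x,q)^\top\Delta$ over $\mathbb Q_n$ to within $\epsilon$, then*

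$$V(x)-\mu(x,\hat q)\le\Lambda_\tau(x)+2\epsilon.$$

*Proof of Lemma 4.* Let $q^*$ attain $V(x)$. Put $\mathcal D=V(x)-\mu(x,\hat q)$ and $g=\nabla_x\mu(x,\hat q)-\nabla_x\mu(x,q^*)$. Near-optimality gives

$$\mathcal D\le\tfrac\tau2\|g\|_\infty+\epsilon\le L\tau+\epsilon.$$

For $\tau\ge\frac12$, take $\Lambda_\tau=2L$. Otherwise take $\Lambda_\tau=L\tau$ outside $[\tau,1-\tau]^m$, a region of volume at most $2m\tau$.

Inside that cube, let $\mathbf e_j$ be the coordinate vectors and define

$$\Lambda_\tau(x)=\sum_{j=1}^m\{V(x+\tau\mathbf e_j)+V(x-\tau\mathbf e_j)-2V(x)+C\tau^{\beta\wedge2}\}.$$

Each summand is nonnegative for large $C$, by Taylor expansion of $\mu(\cdot,q^*)$. Choose a signed coordinate vector $\mathbf e$ with $\mathbf e^\top g=\|g\|_\infty$. Then

$$\begin{aligned}V(x+\tau\mathbf e)+V(x-\tau\mathbf e)&\ge\mu(x+\tau\mathbf e,\hat q)+\mu(x-\tau\mathbf e,q^*)\\&\ge2V(x)-\mathcal D+\tau\|g\|_\infty-C\tau^{\beta\wedge2}\\&\ge2V(x)+\mathcal D-2\epsilon-C\tau^{\beta\wedge2}.\end{aligned}$$

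This proves the pointwise claim.

Along a coordinate line, put $A(t)=V(t+\tau)-V(t)$, so that $|A|\le L\tau$. The second difference integrates over $[\tau,1-\tau]$ to

$$\int_{1-2\tau}^{1-\tau}A-\int_0^\tau A\le2L\tau^2.$$

This proves the integral bound. $\square$

*Proof of Theorem 2.* Work on the event of Lemma 1, and condition on $\mathcal F$ and the current unit. Suppose that $R\le c_*$, for a small constant $c_*$ chosen below. By (7), this fails with probability at most $Cr_0^2$ given any $x_0$.

Let $P$ be a polynomial of degree at most $k$ with bounded coefficients. Boundedness of $u$, conditional independence and (7) give

$$\mathbb E_0[P(u,q')\mid x,q',v]=P(\Phi_1(x),q')+\mathcal O(r_0^2+\varepsilon_n).\tag{12}$$

*(a) Concentration.* Let $\varphi$ be $\pi(q;y)$ or a coordinate of $\phi(u-u_0,q'-q)$. Given $(x,q',v)$, it is sub-Gaussian with bounded mean. Lemma 3 gives $\mathbb E_0I\le Ch^d$. Hence each coordinate of $I\phi(T)\varphi$ has $j$th absolute moment at most $j!\,C^jh^d$ for $j\ge2$.

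Apply Bernstein's inequality and a union bound over the $\mathcal O(n^p\log n)$ pairs $(r,q)$. Outside probability $C/n$, simultaneously for all these pairs and all $\varphi$,

$$\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\kappa_i\varphi_i-\mathbb E_0[\kappa\varphi]\Big\|\le C\Big(\sqrt{\frac{\log n}{nh^d}}+\frac{\log n}{nh^d}\Big)\le C\varepsilon_n.\tag{13}$$

Assume (13) from now on.

*(b) The scale $r\in[R,2R)$ is feasible.* Fix $q\in\mathbb Q_n$, and set

$$X=\frac{(x-x_0,\ q'-q)}h,\qquad\tilde X=\frac{(J_2(v-v_0),\ q'-q)}h,$$

$$M=h^{-d}\mathbb E_0[I\phi(X)\phi(\tilde X)^\top],\qquad M_0=h^{-d}\mathbb E_0[I\phi(X)\phi(X)^\top].$$

We have $\|T\|\le C\|X\|+(\|\xi\|+r)/h$. For a small constant $c_1\le\frac12$ and all large $C_1$, it follows that $I=1$ with conditional probability at least $\frac12$ whenever $\|X\|\le c_1$. When $h\le1$, the range of $X$ contains the intersection of this ball with an orthant. Monomials are linearly independent on that set, so the lower density bound gives $M_0\succeq cI$, with $c$ independent of $C_1$.

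If $k=0$, then $M=M_0$. If $k\ge1$, use

$$\|\tilde X-X\|\le C\{h\|X\|^2+(\|\xi\|+r)/h\}.$$

Since $\tilde X$ is bounded when $I=1$, Lemma 3 yields

$$\|M-M_0\|\le Ch^{-d}\mathbb E_0[I(1+\|X\|)^{2k-1}\|\tilde X-X\|]\le C(h+1/C_1).$$

Choose $C_1$ large and then $c_*$ small. As $n$ is large, $h$ is small, and so $\|M^{-1}\|\le C$.

The vector $\tilde X$ is a bounded linear function of $T$. Hence $\phi(\tilde X)^\top M^{-1}\phi(0)=c_q^\top\phi(T)$ for a vector $c_q$ of bounded norm. This fixes $C_2$. By construction,

$$\mathbb E_0[(c_q^\top\kappa)\phi(X)]=\phi(0).$$

These population weights therefore reproduce the value at $(x_0,q)$ of every polynomial of degree at most $k$ in $(x,q')$.

Apply this to the Taylor polynomial of $(x,q')\mapsto\phi(\Phi_1(x)-u_0,q'-q)$, and bound the remainder by Lemma 3. With (12) and (13), we obtain

$$\sum_iw_i(q)\phi(u_i-u_0,q_i-q)=\phi(-\eta_0,0)+\mathcal O(h^\beta+r^2).$$

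Since $\|\eta_0\|\le r$, we have $\phi(-\eta_0,0)=\phi_1(-\eta_0)+\mathcal O(r^2)$. Thus (4) holds with $t=-\eta_0$ for a suitable $C_3$.

*(c) Accuracy of the selected solution.* By (b), the selected scale has $r\le2R$ and $h\le h_n+2C_1R$. Let $t$ and $(c_q)$ now denote the selected solution. Write

$$P_q(u-\Phi_1(x_0),q'-q)=g_q^\top\phi(u-u_0,q'-q),\qquad\|g_q\|\le C,$$

and let $\varrho$ be $\pi(q;y)$ minus this quantity. By (12) and Lemmas 2 and 3,

$$\|\mathbb E_0[\kappa\varrho]\|\le C\{(h+R)^\beta+r_0^2+\varepsilon_n\}.$$

By (13), the same bound holds for the empirical mean of $\kappa\varrho$. Multiplying by $\|c_q\|\le C_2$ bounds $|\sum_iw_i(q)\varrho_i|$, however $c_q$ depends on the data.

Constraint (4) controls the polynomial part, and $g_q^\top\phi_1(t)=P_q(t+\eta_0,0)+\mathcal O(r^2)$. Hence, uniformly on $\mathbb Q_n$,

$$\hat\mu(q)=P_q(t+\eta_0,0)+\mathcal O(\varepsilon_n+R^{\beta\wedge2}).\tag{14}$$

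*(d) Regret.* By Assumption 2, restricting decisions to $\mathbb Q_n$ costs at most $Cn^{-(\beta\wedge1)}\le C\varepsilon_n$. If $\beta\le1$, then $P_q=\mu(x_0,q)$, and (14) gives $\mathcal R\le C(\varepsilon_n+R^\beta)$.

If $\beta>1$, put $\Delta=J_1(t+\eta_0)$. This vector does not depend on $q$, and $\|\Delta\|_1\le C_4R$ for a constant $C_4$. Equation (14) becomes

$$\hat\mu(q)=\mu(x_0,q)+\nabla_x\mu(x_0,q)^\top\Delta+\mathcal O(\varepsilon_n+R^{\beta\wedge2}).\tag{15}$$

In both cases, $\mathcal R\le C(\varepsilon_n+R^{\beta\wedge1})$. The excluded events have probability at most $Cr_0^2$ given $x_0$, and $\mathbb E[R^\ell\mid\mathcal F,x_0]\le Cr_0^\ell$. This proves the two conditional assertions, and the average bound for $\beta\le1$.

For the average bound when $\beta>1$, let $\tau_j=2^{j+1}C_4r_0$. By (15) and Lemma 4,

$$\mathcal R\le C(\varepsilon_n+R^{\beta\wedge2})+\sum_{j\ge0}\mathbb 1\{2^{j-1}r_0<R\le2^jr_0\}\,\Lambda_{\tau_j}(x_0).$$

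Given $(\mathcal F,x_0)$, the $j$th indicator has mean at most $C2^{-j\ell}$. The confounder $x_0$ is independent of $\mathcal F$ and has density at most $L$. The sum therefore has expectation at most

$$C\sum_{j\ge0}2^{-j\ell}(2^jr_0)^{\beta\wedge2}\le Cr_0^{\beta\wedge2}.$$

The excluded events add at most $Cr_0^2$. $\square$

## A.3 Proof of Section 4: lower bound

*Proof of Theorem 3.* Take $(x,q')$ uniform, $\pi(q;y)=y$ and $y(q')\sim\mathcal N(\mu(x,q'),1)$. Reveal $x_1,\dots,x_n$ and the locations of all missing entries. It suffices to bound the risks by each term separately, and the conditional risk at the worst $x$ is at least the average risk.

*(a) The proxies.* Let $m'=m\vee2$. Put $\chi(x)=x$ if $m\ge2$, and $\chi(x)=(\cos x,\sin x)$ if $m=1$. Form $\lfloor b/m'\rfloor$ blocks of $m'$ columns. In each block the vector of natural parameters is $sO\chi(x)$, where $O$ is an orthogonal matrix. Leftover columns have parameter zero. Each entry is recorded independently with probability $\rho$.

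The links are given by (3) with $\chi(x)$ in place of $x$. On bounded intervals, $G$ has bounded derivatives and $G''$ is bounded away from zero. Also $\sum_jV_jV_j^\top=\lfloor b/m'\rfloor I$. Thus Assumption 3 holds for all choices of the orthogonal matrices once $L$ is large.

*(b) The term $\varepsilon_n$.* Fix the orthogonal matrices. Let $J=4\lceil1/h_n\rceil$ and $h=1/J$, so that $h_n/8\le h\le h_n$. Partition $\mathbb X$ and $\mathbb Q$ into cubes of side $h$. Take a smooth function with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $\varphi_{A,B}$ be its rescaling to the cell $A\times B$.

For each confounder cell $A$, choose a decision cell $B_A$ independently and uniformly, and set

$$\mu=ch^\beta\sum_A\varphi_{A,B_A}.$$

Its $\beta$-Hölder norm is bounded. Fix $x_0$ in the middle cube of $A$, and condition on the choices for the other cells. Comparison with the model that has no bump over $A$ bounds the mutual information between $B_A$ and the data by

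$$\tfrac12c^2nh^{2\beta+d}\le\tfrac12c^2\log n.$$

There are $J^p\ge4$ choices, and $\log J\ge c'\log n$. For small $c$, Fano's inequality shows that $\hat q$ misses the interior of $B_A$ with probability at least $\frac14$. Each miss costs $ch^\beta$. The middle cubes have total volume $2^{-m}$, so the average regret is at least a constant multiple of $\varepsilon_n$.

*(c) Confounders that cannot be distinguished.* Give the blocks independent Haar-distributed matrices, and write $\Pi$ for Haar measure. Let $\mathbb P_x$ be the resulting mixture law of all observations given $x_0=x$. Suppose that $\|\chi(x)\|=\|\chi(x')\|$ and $\|\chi(x)-\chi(x')\|\le\tau$. We claim that

$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x'})\le C\tau^2/\delta^2.\tag{16}$$

Given the revealed confounders, the blocks are independent, and decisions and outcomes carry no information about them. Consider one block, and let $\hat\Pi$ be the posterior of $O$ given its historical entries.

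Each recorded entry has divergence at most $Cs^2$ from the family member with parameter zero. The conditional mutual information between $O$ and these entries is thus at most $Cn\rho s^2$. Pinsker's inequality gives

$$\mathbb E\|\hat\Pi-\Pi\|_1^2\le C\min\{1,n\rho s^2\}.$$

Fix a nonempty set of entries recorded for the current unit in this block. Let $l_{O,x}(z)$ be their likelihood ratio against parameter zero. The parameters are bounded, so

$$l_{O,x}(z)\ge e^{-C(1+\|z\|)},\qquad|l_{O,x}(z)-l_{O,x'}(z)|\le s\tau e^{C(1+\|z\|)}.$$

By Haar invariance, $\int(l_{O,x}-l_{O,x'})\,d\Pi=0$. Hence

$$\Big|\int(l_{O,x}-l_{O,x'})\,d\hat\Pi\Big|\le s\tau e^{C(1+\|z\|)}\|\hat\Pi-\Pi\|_1.$$

All exponential moments of the family are finite. The two predictive laws therefore have $\chi^2$ divergence, and hence Kullback–Leibler divergence, at most $Cs^2\tau^2\|\hat\Pi-\Pi\|_1^2$.

The current unit has a recorded entry in the block with probability at most $m'\rho$, independently of the history. The history has the same law under $x$ and $x'$. Summing over blocks by the chain rule gives

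$$\mathrm{KL}(\mathbb P_x\,\|\,\mathbb P_{x'})\le C\tau^2\min\{\lambda,\ n\lambda^2/b\}\le2C\tau^2/\delta^2,$$

which proves (16). Choose $\tau=c(\delta\wedge1)\le\frac12$ so that the total variation distance is at most $\frac12$.

*(d) The proxy terms.* For $m\ge2$, let $\mathcal A\subset\mathbb X$ consist of the points whose first two coordinates have radius in $[\frac12,1]$ and polar angle in $[0,1]$. Let $\vartheta$ be a smooth function on $\mathbb X$ that equals this angle on $\mathcal A$. For $m=1$, let $\mathcal A=\mathbb X$ and $\vartheta(x)=x$.

On $\mathcal A_0=\mathcal A\cap\{\vartheta\le\frac12\}$, let $x\mapsto x'$ increase $\vartheta$ by $\tau$, by rotation if $m\ge2$ and by translation if $m=1$. This map preserves volume, takes values in $\mathcal A$, and satisfies the conditions of (c).

For a fixed $\mu$, write $\mathcal D(x,q)=\max_{\tilde q}\mu(x,\tilde q)-\mu(x,q)$. Let $\bar{\mathcal R}(x)$ be the expected regret under $\mathbb P_x$. The total variation bound implies

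$$\bar{\mathcal R}(x)+\bar{\mathcal R}(x')\ge\tfrac12\min_q\{\mathcal D(x,q)+\mathcal D(x',q)\}.\tag{17}$$

Let $q^{(1)}$ be the first coordinate of $q$. Fix a smooth function $g$, not identically zero, with $g(t+1)=-g(t)$. Each of the following utilities has $\beta$-Hölder norm bounded uniformly in $\tau$.

1. Take $\mu=\tau^\beta g(\vartheta(x)/\tau)\,q^{(1)}$. Then $\mu(x',\cdot)=-\mu(x,\cdot)$, and the minimum in (17) equals $\tau^\beta|g(\vartheta(x)/\tau)|$. Under the uniform law on $\mathcal A_0$, the variable $\vartheta$ is uniform on $[0,\frac12]$, so $\vartheta/\tau$ covers at least one period of $|g|$. Integrating (17) over $\mathcal A_0$ gives average regret at least $c\tau^\beta$.
2. Take $\mu=-(q^{(1)}-\vartheta(x))^2$. The minimum in (17) equals $\tau^2/2$. Integration gives average regret at least $c\tau^2$.
3. Take $\mu=(\vartheta(x)-\frac14-\frac\tau2)\,q^{(1)}$. At a point of $\mathcal A_0$ with $\vartheta(x)=\frac14$, the minimum equals $\tau/2$. The conditional regret at $x$ or at $x'$ is at least $\tau/8$.

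The first two choices bound the average risk below by $c\tau^{\beta\wedge2}$. The first and third bound the worst conditional risk below by $c\tau^{\beta\wedge1}$. Together with (b), this proves the theorem. $\square$
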